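# The Relative Regret of Market-Clearing Prices in Complement-Free Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what share of its best-response utility a buyer can be guaranteed by anonymous item prices that clear a combinatorial market exactly. We answer this for markets with $m$ items of arbitrary multiplicities and subadditive valuations on downward-closed sets of bundles. Every such market has a price vector and a lottery over allocations with three properties: every realization sells all positively priced units, no buyer ever makes a loss, and every buyer obtains in expectation a $1/\kappa$ share of its best-response utility, where $\kappa=\ln m+O(\ln\ln m)$. Up to the second-order term, this factor is optimal, even for submodular valuations and even if only the sum of the utilities counts. Given valuation and demand oracles, the lottery can be sampled in expected polynomial time.

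If supplies exceed individual demands by a factor of $64\varepsilon^{-2}\ln(4m)$, every buyer can be given an optimal bundle with probability $1-\varepsilon$. For arbitrary supplies and fixed $\varepsilon$, a factor $O(\log m)$ is attainable for each buyer with probability $1-\varepsilon$. If certainty is required, the optimal factor becomes $\Theta(\min\{n,d\})$ for $n$ buyers and bundles of at most $d$ units, already with two items.

**Keywords.** Combinatorial markets, Walrasian equilibria, Relative regret, Subadditive valuations, Market clearing

## 1. Introduction

In a combinatorial market, $n$ players with quasi-linear utilities compete for $m$ indivisible items, each available in some number of units. A Walrasian equilibrium consists of per-unit prices and an allocation such that

- (a) no item is sold beyond its supply,
- (b) every player receives a utility-maximizing bundle, and
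- (c) every item with a positive price is sold out.

Equilibria exist for gross substitutes valuations, but they can fail to exist already for submodular ones. It is therefore natural to ask how much of (b) survives if (a) and (c) are kept exactly.

Duguet, Harks, Schmidt, and Schwarz (2025) measure the violation of (b) by *regret*, the difference between a player's best-response utility and its realized utility. They characterize the minimum total regret through integrality gaps. For single-unit items and monotone valuations, they deduce total regret at most $\rho/e$ in the XOS case and at most $\rho/2$ in the subadditive case, where $\rho$ is the value of the configuration LP.

The benchmark $\rho$ includes the sellers' revenue. Under strong competition, revenue accounts for almost all of it, and a regret of $\rho/2$ can far exceed everything the buyers stand to gain from trade. Such a bound also permits individual buyers to lose money. It thus leaves open whether market-clearing prices can be approximately right from the buyers' point of view.

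### 1.1. Our Results

We compare each player's regret with that player's own best-response utility. An outcome satisfying (a) and (c) is a *$\kappa$-equilibrium* if realized utility is at least $1/\kappa$ times best-response utility. This can be required in three increasingly strong senses:

- *total*: for the sum over the players;
- *ex ante*: for every player in expectation, over a lottery of loss-free allocations that all clear the market at the same prices;
- *ex post*: for every player in a single allocation.

With complementarities, even the total factor can be as large as $n$ with three items (Example 2.2). All our positive results therefore concern *complement-free* markets, in which valuations are subadditive and the sets of available bundles are downward closed. Valuations need not be monotone.

**Existence Results.** Our main theorem gives a factor that is independent of the number of players, the multiplicities, and the values.

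**Theorem 3.1 (Informal).** *Every complement-free market has an ex ante $\kappa$-equilibrium with $\kappa=\ln m+O(\ln\ln m)$.*

The prices are the optimal dual prices of the configuration LP after the supply has been multiplied by roughly $\ln m$. If valuations are monotone and all bundles are available, the same factor holds in the total sense at a welfare-maximizing allocation (Corollary 3.2). In any complement-free market, the lottery can retain a $1-\varepsilon$ fraction of the optimal welfare in expectation, with $\kappa=O(\varepsilon^{-2}\log m)$ (Corollary 3.4).

**Regret Bounds for Realized Allocations.** The guarantee in expectation can be replaced by guarantees on what a player actually receives.

**Theorems 4.1, 4.3, and 4.4 (Informal).** *Consider a complement-free market and fix $\varepsilon\in(0,1)$. Each of the following can be achieved with exact market clearing and without losses.*

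- (a) *If no bundle contains more than an $\varepsilon^2/(64\ln(4m))$ fraction of the supply of any item, each player receives an optimal bundle with probability at least $1-\varepsilon$.*
- (b) *Each player receives an $\Omega_\varepsilon(1/\log m)$ share of its best-response utility with probability at least $1-\varepsilon$.*
- (c) *If bundles have at most $d$ units, all players receive a $1/\min\{3n,d\}$ share with certainty.*

**Polynomial-Time Algorithms.** Given valuation and demand oracles, the lotteries of Theorems 3.1 and 4.1 can be sampled in expected polynomial time (Theorem 5.1). We make no algorithmic claim for the other existence results.

**Lower Bounds.** The logarithm appears because selling out all priced items to players who want them is a covering problem.

**Theorems 6.2, 6.3, and 6.4 (Informal).**

- (a) *For large $m$, some markets with single-unit items and monotone submodular valuations have no total $\lfloor\ln m-3\ln\ln m\rfloor$-equilibrium.*
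- (b) *With two multi-unit items and budget-additive valuations, the ex post factor can be at least $(n-1)/2$, where $n=d$. With single-unit items it can be at least $\sqrt{(m-2)/2}$.*
- (c) *For fixed $\varepsilon\in(0,1)$, finding a total $((1-\varepsilon)\ln m)$-equilibrium is NP-hard, even for explicit XOS markets that have an exact equilibrium.*

Hence the worst-case total and ex ante factors are both $\ln m\pm O(\ln\ln m)$, for submodular and subadditive valuations alike. The worst-case ex post factor is $\Theta(\min\{n,d\})$. One gap remains: for single-unit items, we only locate the ex post factor between $\Omega(\sqrt m)$ and $m$.

### 1.2. Related Work

#### 1.2.1. Existence of Walrasian Equilibria

Kelso and Crawford (1982) prove existence for gross substitutes. Gul and Stacchetti (1999) show that this class is maximal among those containing the unit-demand valuations. Bikhchandani and Mamer (1997) characterize existence through the configuration LP, and Baldwin and Klemperer (2019) through unimodularity. With a continuum of players, no substitutability is needed (Azevedo, Weyl, and White 2013).

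#### 1.2.2. Relaxations of Walrasian Equilibria

One line of work relaxes feasibility or market clearing (Starr 1969; Budish 2011; Feldman, Gravin, and Lucier 2015; Nguyen and Vohra 2024). Another restricts the players' deviations (Fu, Kleinberg, and Lavi 2012) or inflates the value of owned items (Babaioff, Dobzinski, and Oren 2018).

The closest works are Duguet et al. (2025), whose model we use, and Lehmann (2020). Our bounds and those of Duguet et al. have different benchmarks, and neither implies the other. Lehmann (2020, Appendix E) considers a one-parameter relaxation in the spirit of our ex post notion. He sets it aside because simple markets may admit only equilibria of quality zero. We are not aware of earlier logarithmic guarantees for any of our three notions.

#### 1.2.3. Rounding

Feige (2009) rounds the configuration LP for subadditive valuations by splitting each sampled bundle in two, using an orientation of a guiding graph. We split into more parts and analyze the resulting hypergraph as in multiple-choice cuckoo hashing (Fotakis et al. 2005). Feige and Huang (2025) study the related task of resolving overlapping bundles in fair division. These procedures may leave items unsold or give them to players who do not value them. At positive prices, neither is allowed here.

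Theorem 4.1 builds on randomized rounding (Raghavan and Thompson 1987). The distinction between single units and large bundles in Section 4.2 follows Bansal and Sviridenko (2006). Theorem 6.2 uses the partition systems of Feige (1998).

## 2. Model

A market consists of players $N=\{1,\dots,n\}$, items $R=\{1,\dots,m\}$, and integer supplies $u_j\ge1$. Player $i$ has a set of bundles $X_i\subseteq\{z\in\mathbb Z_+^m:z\le u\}$ containing $0$, and a valuation $\pi_i:X_i\to\mathbb R$ with $\pi_i(0)=0$.

A *part* of a bundle $z$ is an integer vector $y$ with $0\le y\le z$. The market is *complement-free* if, for every $i$, every $z\in X_i$, and every part $y$ of $z$,
$$y\in X_i\qquad\text{and}\qquad \pi_i(z)\le\pi_i(y)+\pi_i(z-y).$$

An allocation $x\in\prod_iX_i$ has load $\ell(x)=\sum_ix_i$ and welfare $\pi(x)=\sum_i\pi_i(x_i)$. We write $\mathrm{OPT}$ for the maximum welfare subject to $\ell(x)\le u$. Given prices $\lambda\in\mathbb R^m_+$, the utility and the best-response utility of player $i$ are
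$$f_i(z)=\pi_i(z)-\lambda^\top z,\qquad v_i=v_i(\lambda)=\max_{z\in X_i}f_i(z)\ge0 .$$
A bundle attaining $v_i$ is *optimal*. The regret of player $i$ is $v_i-f_i(x_i)$.

A pair $(x,\lambda)$ is a *clearing outcome* if $\ell(x)\le u$ and $\ell_j(x)=u_j$ whenever $\lambda_j>0$. In that case
$$\sum_if_i(x_i)=\pi(x)-\lambda^\top u. \tag{1}$$
A *clearing lottery* consists of deterministic prices $\lambda$ and a random allocation $x$. In every realization, $(x,\lambda)$ must be a clearing outcome and $f_i(x_i)\ge0$ must hold for all $i$.

**Definition 2.1 ($\kappa$-Equilibria).** Let $\kappa\ge1$.

- (a) A *total $\kappa$-equilibrium* is a clearing outcome with $\sum_if_i(x_i)\ge\sum_iv_i/\kappa$.
- (b) An *ex ante $\kappa$-equilibrium* is a clearing lottery with $\mathbb E f_i(x_i)\ge v_i/\kappa$ for all $i$.
- (c) An *ex post $\kappa$-equilibrium* is a clearing outcome with $f_i(x_i)\ge v_i/\kappa$ for all $i$.

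In each case, regret is at most a $1-1/\kappa$ fraction of best-response utility, and $\kappa=1$ gives exact equilibria. Every ex post equilibrium is an ex ante equilibrium. Some realization of an ex ante equilibrium is a total equilibrium with the same factor.

**Example 2.2.** Take three single-unit items. For each of the three pairs of items, take $n/3$ players who have value $1$ for supersets of that pair and value $0$ otherwise. Let $P$ be the sum of the prices. Welfare is at most $1$, so total utility is at most $1-P$, and a total $\kappa$-equilibrium needs $P\le1$. Then $\sum_iv_i\ge\frac n3(3-2P)$, which is positive and at least $n(1-P)$. Hence $\kappa\ge n$.

The next observation is standard; compare Dobzinski (2007).

**Lemma 2.3.** *In a complement-free market, let $z$ be an optimal bundle of player $i$. Every part $y$ of $z$ satisfies $0\le f_i(y)\le v_i$. If $z$ is the sum of parts $y^1,\dots,y^k$, then $\sum_tf_i(y^t)\ge v_i$.*

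*Proof.* Prices are linear, so $f_i$ inherits subadditivity. This gives the last claim. It also gives $f_i(y)\ge f_i(z)-f_i(z-y)\ge0$. ∎

For $q\in\mathbb R_+^m$, let $\rho(q)$ be the value of the configuration LP with supply $q$. This is the maximum of $\sum_i\mathbb E\pi_i(Z_i)$ over random bundles $Z_i\in X_i$ with $\sum_i\mathbb EZ_i\le q$. LP duality gives
$$\rho(q)=\min_{\lambda\ge0}\Big\{\sum_iv_i(\lambda)+\lambda^\top q\Big\}. \tag{2}$$

**Lemma 2.4.** *For every $K>0$ there are prices $\lambda\geq 0$ and independent random bundles $Z_i$, optimal at $\lambda$ in every realization, such that $\sum_i\mathbb EZ_{ij}\le Ku_j$ for all $j$, with equality if $\lambda_j>0$.*

*Proof.* Take optimal primal and dual solutions for $\rho(Ku)$ and apply complementary slackness. ∎

We use Chernoff bounds in the following form. A sum $W$ of independent $[0,1]$-valued random variables satisfies
$$\mathbb Ey^W\le e^{(y-1)\mathbb EW}\qquad\text{for all }y>0. \tag{3}$$
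Let $\psi(\theta)=\theta-1-\ln\theta$ and $t>0$. For any $W$ satisfying (3), Markov's inequality with $y=1/\theta$ yields
$$\begin{aligned}\Pr[W\ge t]&\le e^{-t\psi(\theta)}&&\text{if }\mathbb EW\le\theta t\text{ and }0<\theta\le1,\\ \Pr[W\le t]&\le e^{-t\psi(\theta)}&&\text{if }\mathbb EW\ge\theta t\text{ and }\theta\ge1.\end{aligned}\tag{4}$$
Since $\psi(2)>1/4$, taking $t=4\ln(4m)$ gives
$$\mathbb EW\ge8\ln(4m)\quad\Longrightarrow\quad\Pr[W\le1]\le\frac1{4m}. \tag{5}$$

## 3. Existence of Ex Ante Equilibria

For a positive integer $K$, put $L=\lceil10\ln(30(K+1))\rceil$ and consider the condition
$$K-L\ \ge\ \ln m+3\ln(K+2)+2. \tag{6}$$
For $m\ge3$, it holds for all $K$ above a threshold of the form $\ln m+13\ln\ln m+O(1)$.

**Theorem 3.1.** *Let $K$ satisfy (6). Every complement-free market with $m$ items has an ex ante $(K+2)$-equilibrium whose prices are those of Lemma 2.4. In particular, the factor $\ln m+O(\ln\ln m)$ is always attainable.*

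We first record a consequence that involves no randomization.

**Corollary 3.2.** *Let $K$ satisfy (6) and let $\kappa=K+2$. Every complement-free market has a total $\kappa$-equilibrium and satisfies $\mathrm{OPT}\ge\rho(\kappa u)/\kappa$. Moreover, every welfare-maximizing allocation $x^*$ with $\ell(x^*)=u$ belongs to a total $\kappa$-equilibrium.*

*Proof.* Some realization $(x,\lambda)$ of the lottery is a total $\kappa$-equilibrium. By (2) and (1),
$$\rho(\kappa u)\le\sum_iv_i+\kappa\lambda^\top u\le\kappa\,\pi(x)\le\kappa\,\mathrm{OPT}.$$
The pair $(x^*,\lambda)$ is a clearing outcome, and by (1) its total utility is at least that of $(x,\lambda)$. ∎

Such an $x^*$ exists if valuations are monotone and all bundles $z\le u$ are available. Lump-sum transfers among the players, summing to zero, then give every player utility at least $v_i/\kappa$ at an efficient allocation.

The proof of the theorem has two competing needs. At the prices of Lemma 2.4, every priced item is overdemanded by the factor $K$, so demand must be rationed. Whatever remains after rationing must then be sold to other players, whom we call *fillers*. With $K\approx\ln m$, the fillers reliably cover all items only if almost all players are fillers.

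We therefore split each optimal bundle into only $L=O(\log K)$ parts, rather than about $K$. A player then needs to take part in the rationing only with probability about $L/K$. The following lemma, proved in Appendix A, shows that so few parts suffice.

**Lemma 3.3.** *Suppose $L\le K+1$. Let $r$ be a positive integer and $Q=r(K+1)$. Let each player $i$ independently choose pairwise disjoint $L$-element sets $\Gamma_{i1},\dots,\Gamma_{ir}\subseteq\{1,\dots,Q\}$ uniformly at random. Fix weights $a_{it}\in[0,1]$ with sum at most $r(K+\frac12)$. Then, with probability at least $1-3/Q^2-Qe^{-r/2}$,*
$$\sum_{(i,t):\,\Gamma_{it}\subseteq A}a_{it}\le|A|\qquad\text{for all }A\subseteq\{1,\dots,Q\}. \tag{7}$$

*Proof of Theorem 3.1.* Take $\lambda$ and $Z_i$ from Lemma 2.4. Let $r=8m(K+2)^3$ and $Q=r(K+1)$. We call the elements of $\{1,\dots,Q\}$ *colors*.

*Step 1: Rationing.* Each player $i$ draws $r$ independent copies $Z_i^1,\dots,Z_i^r$ of $Z_i$. Independently, it draws sets $\Gamma_{it}$ as in Lemma 3.3.

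Fix an item $j$ and put $a_{it}=Z^t_{ij}/u_j\in[0,1]$. The sum of these weights has mean and variance at most $rK$. By Chebyshev's inequality, it exceeds $r(K+\frac12)$ with probability at most $4K/r$.

Let $G$ be the event that (7) holds for the weights of every item. We have $3/Q^2\le1/r$ and $Qe^{-r/2}\le r^2e^{-r/2}\le1/r$. Hence Lemma 3.3 gives
$$\Pr[\neg G]\le\frac{m(4K+2)}r\le\frac1{2(K+2)^2}.$$

Suppose $G$ holds. For item $j$, create $u_j$ slots of each color. Allow each unit of $j$ in $Z_i^t$ to occupy any slot whose color lies in $\Gamma_{it}$. If a set of units can use exactly the colors in $A$, then by (7) it has at most $u_j|A|$ members. Hall's theorem therefore assigns all units to distinct slots.

Do this for every item, and let $y_i^c$ be the vector of units of player $i$ that receive color $c$. The sets $\Gamma_{i1},\dots,\Gamma_{ir}$ are disjoint. So $y_i^c$ is a part of $Z_i^t$ if $c\in\Gamma_{it}$, and $y_i^c=0$ if $c$ lies in none of these sets. Moreover,
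$$\sum_iy_i^c\le u\quad\text{for all }c,\qquad\sum_{c\in\Gamma_{it}}y_i^c=Z_i^t\quad\text{for all }i,t.$$

Now draw one color $c$ uniformly and independently. Put $Y_i=f_i(y_i^c)$ if $G$ holds and $Y_i=0$ otherwise. By Lemma 2.3, we have $0\le Y_i\le v_i$, and on $G$ the sum of $f_i(y_i^c)$ over all colors is at least $rv_i$. Thus
$$\mathbb EY_i\ge\Pr[G]\,\frac{v_i}{K+1}. \tag{8}$$

*Step 2: Selling out.* Player $i$ is a filler if $c\notin\bigcup_t\Gamma_{it}$. Given $c$, the players are fillers independently, each with probability $1-L/(K+1)$. Every player draws a fresh independent copy $Z_i'$ of $Z_i$. Let $E$ be the event that
$$\sum_{i\text{ filler}}Z'_{ij}\ge u_j\qquad\text{for all }j\text{ with }\lambda_j>0. \tag{9}$$
For such an item, the left-hand side divided by $u_j$ has mean $K(1-L/(K+1))\ge K-L$. We apply (4) with $t=1$ and $\theta=K-L$, and then (6), to obtain
$$\Pr[\neg E]\le m\,eK\,e^{-(K-L)}\le\frac1{2(K+2)^2}.$$

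*Step 3: The lottery.* Condition on $G\cap E$. Every player who is not a filler receives $y_i^c$. The remaining units of positively priced items go to the fillers, so that each filler $i$ receives a part of $Z_i'$. This is possible by (9).

The result is a clearing outcome. Every player holds a part of an optimal bundle, so nobody makes a loss. Also $f_i(x_i)\ge Y_i$, because $Y_i=0$ for fillers. Since $Y_i$ vanishes outside $G$, inequality (8) gives
$$\mathbb E[f_i(x_i)\mid G\cap E]\ \ge\ \mathbb E[Y_i\mathbf 1_E]\ \ge\ \Big(\frac{\Pr[G]}{K+1}-\Pr[\neg E]\Big)v_i\ \ge\ \Big(\frac1{K+1}-\frac1{(K+2)^2}\Big)v_i .$$
The last expression is at least $v_i/(K+2)$. ∎

This lottery may sacrifice welfare. Most of that loss can be avoided at the cost of a constant factor in $\kappa$.

**Corollary 3.4.** *For $\varepsilon\in(0,1)$, every complement-free market has an ex ante $O(\varepsilon^{-2}\ln(2m))$-equilibrium with expected welfare at least $(1-\varepsilon)\mathrm{OPT}$.*

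*Proof.* Let $\delta=\varepsilon/3$. Choose $K=O(\delta^{-1}\ln(2m))$ satisfying both (6) and $\delta K\ge8\ln(4m)$. Take $\lambda$ and $Z_i$ from Lemma 2.4, and let $x^*$ maximize welfare.

We define a second clearing lottery at the prices $\lambda$. Each player independently becomes a filler with probability $\delta$ and draws a copy $Z_i'$ of $Z_i$. We condition on (9), which has probability at least $1/2$ by (5). A player who is not a filler receives $x_i^*$ if $f_i(x_i^*)\ge0$, and nothing otherwise. The fillers buy the remaining priced units as before. After conditioning, each player is a filler with probability at most $2\delta$.

Use the lottery of Theorem 3.1 with probability $\delta$, and the second lottery otherwise. This is an ex ante $((K+2)/\delta)$-equilibrium. Each player obtains utility $\max\{f_i(x_i^*),0\}$ with probability at least $1-\varepsilon$. By (1), the expected welfare is at least
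$$\lambda^\top u+(1-\varepsilon)(\mathrm{OPT}-\lambda^\top u)\ge(1-\varepsilon)\mathrm{OPT}.\qquad∎$$

## 4. Regret Bounds for Realized Allocations

### 4.1. Thick Markets

A market is *$B$-thick* if $z_j\le u_j/B$ for all players $i$, bundles $z\in X_i$, and items $j$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$ and $B\ge64\varepsilon^{-2}\ln(4m)$. Every $B$-thick complement-free market has a clearing lottery in which each player receives an optimal bundle with probability at least $1-\varepsilon$. This lottery is an ex ante $\frac1{1-\varepsilon}$-equilibrium.*

*Proof.* Let $\delta=\varepsilon/4$ and draw the bundles $Z_i$ of Lemma 2.4 for $K=1+\delta$. Independently, make each player a filler with probability $2\delta/(1+\delta)$. Let $E$ be the event that
$$\sum_{i\text{ not a filler}}Z_{ij}\le u_j\ \text{ for all }j,\qquad\sum_{i\in N}Z_{ij}\ge u_j\ \text{ whenever }\lambda_j>0.$$
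The first sum has mean at most $(1-\delta)u_j$, and the second has mean $(1+\delta)u_j$.

Multiply both sums by $B/u_j$ and apply (4) with $t=B$ and $\theta=1\mp\delta$. Since $\psi(1\pm\delta)\ge\delta^2/4$, each of the at most $2m$ conditions fails with probability at most $e^{-B\delta^2/4}\le1/(4m)$. Hence $\Pr[E]\ge1/2$.

Condition on $E$. Players who are not fillers receive $Z_i$. Fillers receive parts of their bundles $Z_i$ that exhaust the positively priced items. By Lemma 2.3, this is a clearing lottery. Each player is a filler with conditional probability at most $4\delta=\varepsilon$. ∎

### 4.2. Guarantees with High Probability

If most of a player's utility comes from one unit, splitting its bundle at random is of little use. We therefore give such players single units. Let
$$w_i=\max\{f_i(z):z\in X_i,\ \|z\|_1\le1\}\ge0 .$$
Fix a threshold $\kappa\ge1$. At prices $\lambda$, player $i$ has two kinds of *admissible choices*:

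- a *single choice* is a bundle attaining the maximum that defines $w_i$, and it is admissible if $v_i\le\kappa w_i$;
- a *bulk choice* is an optimal bundle, and it is admissible if $v_i\ge\kappa w_i$.

Given a distribution over choices for each player, let $s\in\mathbb R^m_+$ be the expected total load of the single choices. Let $g\in\mathbb R^m_+$ be that of the bulk choices.

**Lemma 4.2.** *For all $a,b\ge0$ there are prices $\lambda\geq 0$ and distributions over admissible choices such that $as_j+bg_j\le u_j$ for all $j$, with equality if $\lambda_j>0$.*

*Proof.* Let $P$ exceed all values $\pi_i(z)$. Consider pairs consisting of prices $\lambda\in[0,P]^m$ and, for each player, a distribution on $\{\text{single},\text{bulk}\}\times X_i$. Map such a pair to the set of all pairs in which

- the new prices $\lambda'$ maximize $\lambda'^\top(as+bg-u)$ over $[0,P]^m$, and
- the new distributions are supported on choices admissible at $\lambda$.

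Every player has an admissible choice, and admissibility is a closed condition on $\lambda$. So the correspondence has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point.

If $\lambda_j=P$ at the fixed point, no admissible choice contains item $j$. The coefficient of $\lambda_j'$ is then $-u_j<0$, which forces $\lambda_j=0$, a contradiction. Hence $\lambda_j<P$, and so $as_j+bg_j\le u_j$. If this inequality is strict, then $\lambda_j=0$. ∎

We use two known results.

*Dependent rounding* (Gandhi et al. 2006). Weights $\xi_e\in[0,1]$ on the edges of a bipartite graph can be rounded to random variables $\Xi_e\in\{0,1\}$ with three properties:

1. $\mathbb E\Xi_e=\xi_e$ for every edge $e$.
2. The degree of every vertex is always its fractional degree rounded up or down.
3. For every set $S$ of edges at a common vertex and every $b\in\{0,1\}$, we have $\Pr[\Xi_e=b\text{ for all }e\in S]\le\prod_{e\in S}\Pr[\Xi_e=b]$.

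*Control by two points* (Talagrand 1995, Theorem 3.1.1). Let $S$ contain the elements of a finite set independently. Let $\mathcal A$ be a family of subsets with $p=\Pr[S\in\mathcal A]>0$, and put $h(S)=\min_{S_1,S_2\in\mathcal A}|S\setminus(S_1\cup S_2)|$. Then $\mathbb E2^{h(S)}\le p^{-2}$. By Jensen's inequality, $\mathbb Eh(S)\le2\log_2(1/p)$. Its use for subadditive functions follows Schechtman (2003).

**Theorem 4.3.** *For $\varepsilon\in(0,1)$ there is $\kappa=O(\varepsilon^{-3}\ln(2/\varepsilon)\ln(2m))$ such that every complement-free market with $m$ items has a clearing lottery with*
$$\Pr[f_i(x_i)\ge v_i/\kappa]\ge1-\varepsilon\qquad\text{for every player }i.$$

*Proof.* Put
$$\delta=\varepsilon/3,\qquad D=\lceil8\delta^{-2}\ln(4m)\rceil,\qquad J=\lceil2D/\delta\rceil,\qquad\kappa=4J\log_2(1/\delta).$$
Apply Lemma 4.2 with $a=1-\delta$ and $b=1/D$. Then $s_j\le u_j/(1-\delta)$ and $g_j\le Du_j$ for all $j$. Call item $j$ *open* if $\lambda_j>0$ and $s_j<u_j$. Open items satisfy $g_j\ge\delta Du_j$.

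*Step 1: Roles.* Form a bipartite graph between $N$ and $R\cup\{\text{bulk},\text{idle}\}$ with the following weights.

- Edge $(i,j)$ has the probability that $i$ makes the single choice of a unit of $j$. If $s_j>u_j$, this is multiplied by $u_j/s_j\ge1-\delta$.
- Edge $(i,\text{bulk})$ has the probability that $i$ makes a bulk choice.
- Edge $(i,\text{idle})$ completes the degree of $i$ to $1$.

Dependent rounding assigns each player to one vertex. Item $j$ receives at most $u_j$ players, and exactly $u_j$ if $s_j\ge u_j$. Number the units of $j$, and let these players reserve distinct units.

Each player assigned to "bulk" independently draws a bundle $Z_i$ from its distribution, conditioned on a bulk choice. It then becomes a *filler* with probability $\delta$ and a *claimant* otherwise.

*Step 2: Loads.* Let $\Xi_i$ indicate that $i$ is assigned to "bulk". Let $Y_i\in[0,1]$ be independent of each other and of the rounding. We claim that $W=\sum_i\Xi_iY_i$ satisfies (3).

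With $c_i=(y-1)\mathbb EY_i$, convexity gives $\mathbb Ey^W\le\mathbb E\prod_i(1+c_i\Xi_i)$. For $y\ge1$, the product is a multilinear polynomial in the $\Xi_i$ with nonnegative coefficients. For $y<1$, it is such a polynomial in the $1-\Xi_i$. By property 3, its expectation is at most $\prod_i(1+c_i\mathbb E\Xi_i)\le e^{(y-1)\mathbb EW}$, which proves the claim.

Let $E$ be the event that

- for every item $j$, the drawn bundles together contain at most $2Du_j$ units of $j$, and
- for every open item $j$, the fillers' bundles together contain at least $u_j$ units of $j$.

By (4), the first condition fails for a given item with probability at most $e^{-2D\psi(1/2)}\le1/(4m)$. In the second condition the mean is at least $\delta^2Du_j$, so (5) gives the same bound. Hence $\Pr[E]\ge1/2$. We condition on $E$.

*Step 3: Allocation.* For each item $j$, list the units of $j$ in the claimants' bundles, player by player. Map this list cyclically onto the $u_j$ numbered units. Since $Z_{ij}\le u_j$, each claimant's bundle is represented by a set $T_i$ of distinct numbered units. Every numbered unit lies in at most $2D$ of these sets.

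Independently for each numbered unit, offer it to at most one claimant, so that each $i$ whose set $T_i$ contains it is chosen with probability $1/J$. A unit is thus offered with probability at most $2D/J\le\delta$.

Each claimant buys a utility-maximizing subset of the units offered to it. A player with a reservation buys its unit unless a claimant has bought it. Finally, the fillers buy the remaining units of the open items as parts of their bundles.

Open items are sold out by the fillers. All other priced items are sold out because all their units were reserved. Nobody makes a loss, so we have a clearing lottery.

*Step 4: Utilities.* There is nothing to prove if $v_i=0$, so let $v_i>0$. Then every admissible single choice of $i$ is nonempty. Hence $i$ is idle or a filler with probability at most $\delta$ before conditioning, and at most $2\delta$ afterwards.

If $i$ has a reservation, it keeps its unit with probability at least $1-\delta$. It then obtains $w_i\ge v_i/\kappa$.

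Suppose that $i$ is a claimant, so that $w_i\le v_i/\kappa$. For $S\subseteq T_i$, let $F(S)$ be the maximum utility of a subset of $S$. The function $F$ is monotone and subadditive. It is at most $w_i$ on singletons, and $F(T_i)=v_i$.

The offered set $S$ is distributed like one class of a uniformly random partition of $T_i$ into $J$ labeled classes. Thus $\mathbb EF(S)\ge v_i/J$.

Let $\mathcal A=\{S':F(S')\le v_i/(4J)\}$ and $p=\Pr[S\in\mathcal A]$. This is positive because $\emptyset\in\mathcal A$. Monotonicity and subadditivity give $F(S)\le v_i/(2J)+w_ih(S)$. Taking expectations,
$$\frac{v_i}{2J}\le\frac{2v_i}{\kappa}\log_2\frac1p .$$
By the choice of $\kappa$, this means $p\le\delta$. So the claimant obtains more than $v_i/(4J)\ge v_i/\kappa$ with probability at least $1-\delta$.

Altogether, player $i$ fails with probability at most $3\delta=\varepsilon$. ∎

### 4.3. Guarantees with Certainty

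**Theorem 4.4.** *Every complement-free market whose bundles have at most $d\ge1$ units has an ex post $\min\{3n,d\}$-equilibrium.*

*Proof.* Restricting all players to bundles of at most one unit gives an assignment market. It has a Walrasian equilibrium because its LP is integral (Shapley and Shubik 1971). There, each player obtains $w_i$, and subadditivity gives $v_i\le dw_i$. This proves the factor $d$.

For the factor $3n$, apply Lemma 4.2 with $\kappa=3n$, $a=1$, and $b=0$. Assign the players to vertices as in Step 1 of the preceding proof. Players assigned to an item buy one unit of it and obtain $w_i\ge v_i/\kappa$. No weights were scaled down, so idle players have $v_i=0$. At most $n$ units are sold in this way, and they include all positively priced units.

It remains to serve the bulk players from the set $U$ of unsold units. For $A\subseteq U$, let $F_i(A)$ be the maximum utility of a bundle that $i$ can form from $A$. This function is monotone, subadditive, and at most $w_i$ on singletons. All but at most $n$ units of an optimal bundle are available in $U$, so $F_i(U)\ge v_i-nw_i$.

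For monotone functions, Lipton et al. (2004) give a partition that is envy-free up to one element. That is, $U$ can be split into sets $A_k$, one per bulk player, such that for all $i,k$, deleting at most one element from $A_k$ leaves a set of $F_i$-value at most $F_i(A_i)$. Consequently,
$$v_i-nw_i\le\sum_kF_i(A_k)\le n\big(F_i(A_i)+w_i\big).$$
Since $w_i\le v_i/(3n)$, we get $F_i(A_i)\ge v_i/n-2w_i\ge v_i/(3n)$. Player $i$ buys its best bundle within $A_i$. ∎

## 5. Polynomial-Time Algorithms

We adopt the computational assumptions of Duguet et al. (2025). Supplies are encoded in binary, and values are rationals of polynomial encoding length. Each player has a polynomial-time valuation oracle and a polynomial-time demand oracle, the latter returning an optimal bundle at given prices.

**Theorem 5.1.** *Under these assumptions, the prices in Theorem 3.1 (for the least $K$ satisfying (6)) and in Theorem 4.1 (for rational $\varepsilon$) can be computed in polynomial time. The corresponding allocations can be sampled in expected polynomial time.*

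*Proof.* The demand oracles solve the separation problem for the dual of the configuration LP. The ellipsoid method therefore finds optimal dual prices and an optimal primal solution of polynomial support (Grötschel, Lovász, and Schrijver 1993). These are the objects of Lemma 2.4.

In Theorem 3.1, the numbers $r$ and $Q$ are polynomial in $m$. For each item $j$, we compute an integral maximum flow from the pairs $(i,t)$, with supplies $Z^t_{ij}$, to the colors, with capacities $u_j$. These flows decide whether $G$ holds and, if so, give the parts $y_i^c$. The fillers are served greedily, item by item.

In both theorems we condition on an event that can be checked in polynomial time and has probability at least $1/2$. Repeating the experiment until it occurs takes at most two trials in expectation. ∎

## 6. Lower Bounds

### 6.1. Lower Bounds via Covering

Let all supplies equal $B$ and let $X_i=\{0,1\}^m$, so that the market is $B$-thick. We identify bundles with sets and call $S$ *tight* for player $i$ if $\pi_i(S)=|S|$.

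**Lemma 6.1.** *Suppose such a market is complement-free and $\pi_i(S)\le|S|$ for all $i$ and $S$. Suppose there are random sets $T_i$, each tight for player $i$, with $\sum_i\Pr[j\in T_i]\ge\kappa B$ for all $j$. Then every total $\kappa$-equilibrium sells all units and gives every player a tight set.*

*Proof.* By subadditivity, subsets of tight sets are tight. Put $\beta_j=\max\{1-\lambda_j,0\}$. Player $i$ can buy those items of $T_i$ that cost less than $1$, so $v_i\ge\mathbb E\sum_{j\in T_i}\beta_j$. Together with (1), this gives
$$B\sum_j\beta_j\le\frac1\kappa\sum_iv_i\le\pi(x)-B\sum_j\lambda_j\le\pi(x)-Bm+B\sum_j\beta_j .$$
Hence $\pi(x)\ge Bm$, which implies the claim. ∎

**Theorem 6.2.** *For all sufficiently large $m$, there are markets with $m$ items and monotone submodular valuations as follows.*

- (a) *One has unit supplies and no total $\lfloor\ln m-3\ln\ln m\rfloor$-equilibrium.*
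- (b) *For each integer $B$ with $\ln m\le B\le\sqrt m$, one is $B$-thick and has no total $\big(1+\frac1{16}\sqrt{\ln m/B}\big)$-equilibrium.*

*Proof.* For each of $n$ players, place each item independently and uniformly into one of $q$ classes. Let $e_i(S)$ be the number of unordered pairs in $S$ that lie in different classes of player $i$, and define
$$\pi_i(S)=|S|-e_i(S)/m .$$
Marginal values are positive and nonincreasing, so $\pi_i$ is monotone and submodular. Its tight sets are exactly the subsets of its classes.

Let $T_i$ be a uniformly random class of player $i$. Then Lemma 6.1 applies with $\kappa=n/(qB)$. A total $\kappa$-equilibrium would thus yield one class per player such that every item is covered at least $B$ times.

Let $p=\Pr[\mathrm{Bin}(n,1/q)<B]$. Each of the $q^n$ selections of classes gives such a cover with probability $(1-p)^m$. If
$$mp>n\ln q, \tag{10}$$
then for some choice of the partitions no selection does, and no total $\kappa$-equilibrium exists.

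(a) Take $B=1$, $\kappa=\lfloor\ln m-3\ln\ln m\rfloor$, $q=\lceil\ln m\rceil+1$, and $n=q\kappa$. Then
$$p=(1-1/q)^n\ge e^{-n/(q-1)}\ge e^{-\kappa-1}\ge\frac{(\ln m)^3}{em}.$$
Since $n\ln q=O((\ln m)^2\ln\ln m)$, condition (10) holds for large $m$.

(b) Take $q=2$, $t=\lfloor\sqrt{B\ln m}/8\rfloor$, and $n=2(B+t-1)$. For large $m$ we have $2B\le n\le4B$ and $t\le n/8$. For even $n$ and integers $0\le t\le n/8$, it is known that
$$\Pr[\mathrm{Bin}(n,1/2)\le n/2-t]\ge\tfrac1{15}e^{-16t^2/n}$$
(Matoušek and Vondrák 2008, Proposition 7.3.2). Hence $mp\ge m^{7/8}/15>4\sqrt m\ge n$, so (10) holds. Finally, for large $m$,
$$\kappa=1+\frac{t-1}B\ge1+\frac1{16}\sqrt{\frac{\ln m}B}.\qquad∎$$

Part (a) matches Theorem 3.1. It also shows that the dependence on $m$ in Theorem 4.3 is optimal, because that lottery is an ex ante $\kappa/(1-\varepsilon)$-equilibrium. Part (b) shows that, in the stated range of $B$, the relation between $B$ and $\varepsilon$ in Theorem 4.1 is optimal up to a constant.

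### 6.2. Lower Bounds for Ex Post Equilibria

A valuation is *budget-additive* if it is the minimum of a nonnegative additive function and a constant. Such valuations are monotone and submodular.

**Theorem 6.3.** *For every $k\ge2$, there are markets with $k+1$ budget-additive players and $k+1$ units in total in which every ex post $\kappa$-equilibrium satisfies*

- (a) *$\kappa\ge k/2$, where $m=2$;*
- (b) *$\kappa\ge\sqrt{(k-1)/2}$, where $m=k+1$ and all supplies are $1$.*

*Proof.* There are $k$ *ordinary* units and one *special* unit, and all bundles are available. The ordinary units form one item in (a) and $k$ different items in (b). The players are:

- $k-1$ *small* players, who have value $1$ for any bundle containing an ordinary unit, and $0$ otherwise;
- a *rival*, who has value $k-1$ for any bundle containing the special unit, and $0$ otherwise;
- player $0$, whose value is $k$ if the bundle contains the special unit, and the number of ordinary units otherwise.

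Consider an ex post $\kappa$-equilibrium. Nobody makes a loss, and every player with $v_i>0$ has positive utility. For an ordinary unit $e$, let $\beta_e$ be $1$ minus its price, and let $\beta^*=\max_e\beta_e$. Write $\varphi$ for the utility of player $0$.

We first show that $\varphi>0$. Otherwise $v_0=0$, so every ordinary unit costs at least $1$ and the special unit costs at least $k$. In particular, everything is sold. Only player $0$ can hold the special unit without a loss, and it then holds nothing else. The rival holds nothing, and each small player holds at most one unit. So an ordinary unit is unsold, a contradiction.

Next we show that $\varphi\le2\beta^*$. If player $0$ holds the special unit, its price is at least $k-1$, because the rival cannot have positive utility. Let $S$ be the set of ordinary units held by player $0$.

*Case $S=\emptyset$.* Player $0$ holds the special unit, so $\varphi\le1$. If some ordinary unit is unsold or held by the rival, its price is $0$. Otherwise, a small player holds two ordinary units, of total price at most $1$. Either way, $\beta^*\ge1/2$.

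*Case $S\ne\emptyset$.* With or without the special unit, $\varphi\le\sum_{e\in S}\beta_e$. Hence $\beta^*>0$, so every small player holds an ordinary unit. This forces $|S|=1$ and $\varphi\le\beta^*$.

We conclude that $\beta^*>0$ and $v_0\le\kappa\varphi\le2\kappa\beta^*$.

In (a), all ordinary units have the same price, so $v_0\ge k\beta^*$. In (b), every small player has utility at least $\beta^*/\kappa$ and therefore holds a unit with $\beta_e\ge\beta^*/\kappa$. Thus $v_0\ge(k-1)\beta^*/\kappa$. Both bounds follow. ∎

### 6.3. Complexity-Theoretic Lower Bounds

**Theorem 6.4.** *Fix $\varepsilon\in(0,1)$. Finding a total $((1-\varepsilon)\ln m)$-equilibrium is NP-hard, even for markets with unit supplies and explicitly given XOS valuations that have an exact Walrasian equilibrium.*

*Proof.* Dinur and Steurer (2014) show that approximating set cover on $m$ elements within $(1-\varepsilon/2)\ln m$ is NP-hard. Let $\mathcal F$ be an instance with $m$ large, and put $\kappa=(1-\varepsilon)\ln m$. For each $k\le|\mathcal F|$, form a market with $\lceil\kappa\rceil k$ players, all with the valuation $\pi_i(S)=\max_{T\in\mathcal F}|S\cap T|$.

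Let $k$ be the size of a minimum cover. Partition the items into $k$ tight sets, give these to $k$ players, and set all prices to $1$. This is an exact equilibrium.

Choosing each $T_i$ uniformly from a minimum cover satisfies the hypothesis of Lemma 6.1. So any total $\kappa$-equilibrium of this market yields a cover with at most $\lceil\kappa\rceil k\le(1-\varepsilon/2)k\ln m$ sets.

Running a polynomial-time equilibrium algorithm for every $k$, up to its time bound, and keeping the smallest valid cover would therefore achieve the NP-hard approximation ratio. ∎

## Appendix A. Proof of Lemma 3.3

Put $\gamma=1/(2K+2)$. The total weight is at most $(1-\gamma)Q$. We also have $\gamma Q=r/2$, $e^{-L/10}\le\gamma/15$, and $L\ge41$. Only sets $A$ whose size $k$ satisfies $1\le k<(1-\gamma)Q$ can violate (7).

Fix such a set $A$. Let $\sigma=k/Q$ and $p=\sigma^L$, and let $W$ be the left-hand side of (7). Each player samples its colors without replacement, and different players are independent. So any $h$ prescribed sets $\Gamma_{it}$ all lie in $A$ with probability at most $p^h$. For $y\ge1$, expanding the product gives
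$$\mathbb Ey^W=\mathbb E\prod_{i,t}\big(1+(y^{a_{it}}-1)\mathbf 1[\Gamma_{it}\subseteq A]\big)\le\prod_{i,t}(1-p+py^{a_{it}}).$$
By concavity of $x\mapsto x^{a_{it}}$, each factor is at most $(1-p+py)^{a_{it}}$. The product is therefore at most $(1-p+py)^Q$. By Markov's inequality and a union bound, some set of size $k$ violates (7) with probability at most
$$P_k=\binom Qk\,y^{-k}(1-p+py)^Q .$$
We choose $y$ according to $k$. Write $\tau=1-\sigma>\gamma$, so that $p\le e^{-L\tau}$.

*Case 1: $\sigma\le1/2$.* Take $y=\sigma/p$. Using $\binom Qk\le(e/\sigma)^k$ and $(1-p+\sigma)^Q\le e^k$, we get
$$P_k\le(e^2\sigma^{L-2})^k\le\sigma^{2k}\le\frac{k^2\,4^{1-k}}{Q^2}.$$
These terms sum to less than $3/Q^2$.

*Case 2: $\sigma>1/2$ and $L\tau\ge4$.* Take $y=1/p$. Then
$$P_k\le4^Qp^k\le(4e^{-2})^Q\le e^{-Q/2}\le e^{-\gamma Q}.$$

*Case 3: $\sigma>1/2$ and $L\tau<4$.* Take $y=2$. Here $1-p\ge1-e^{-L\tau}\ge L\tau/5$, so
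$$2^{-k}(1+p)^Q=2^{\tau Q}\Big(1-\frac{1-p}2\Big)^Q\le\big(2e^{-L/10}\big)^{\tau Q}.$$
Together with $\binom Qk\le(e/\tau)^{\tau Q}\le(e/\gamma)^{\tau Q}$ and $2e/15<1/e$, this yields
$$P_k\le(2e/15)^{\tau Q}\le e^{-\gamma Q}.$$

Summing over $k$ bounds the failure probability by $3/Q^2+Qe^{-r/2}$. ∎
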